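\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A short convergence proof for the boosted DC algorithm\\ with non-monotone line search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the full convergence theorem of Ferreira, Santos and Souza for the non-monotone boosted difference of convex functions algorithm (nmBDCA). The theorem assumes the Kurdyka-\L{}ojasiewicz property at only one cluster point. Existing proofs of such results therefore have to trap the iterates near that point, by an induction or an exit-time argument based on the length of the path. We show that this stage is unnecessary. The distance to the cluster point, truncated at a fixed radius, plus a multiple of the desingularized objective value is eventually non-increasing, wherever the iterates lie. This quantity tends to zero along a subsequence, and convergence follows. We also include a brief proof that cluster points are critical when both DC components are non-differentiable.
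\end{abstract}

\noindent\textbf{AMS subject classifications.} 90C26, 65K05, 65K10.

\section{Introduction}

This paper concerns a method for the unconstrained DC problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ \phi(x):=g(x)-h(x),
\end{equation}
in which $g,h:\R^n\to\R$ are convex and need not be differentiable. The classical DC algorithm (DCA) linearizes $h$ at the current point and minimizes the resulting convex function \cite{TaoLe}. Its boosted version (BDCA) adds a line search beyond the minimizer, and requires $g$ to be differentiable \cite{AFV,AV}. Ferreira, Santos and Souza \cite{FSS} removed this requirement by allowing a tolerance in the line search. They proved that the cluster points of their method, nmBDCA, are critical. Their strongest convergence result, \cite[Theorem~5.13]{FSS}, says that the whole sequence converges to a cluster point $x^*$ if the tolerances are suitably small, $\nabla g$ is Lipschitz near $x^*$, and $\phi$ has the Kurdyka-\L{}ojasiewicz (K\L{}) property at $x^*$.

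Results of this kind rest on an estimate that goes back to \L{}ojasiewicz \cite{Loj}: a step taken near $x^*$ is no longer than a constant times the decrease of $\gamma(\phi-\phi(x^*))$, where $\gamma$ is the desingularizing function. The difficulty is that the estimate is local, and the iterates are not known to remain near $x^*$. We know of three ways in which this has been handled. The first selects an iterate sufficiently close to $x^*$, proves by induction that all later iterates stay in a ball, sums the lengths of the steps, and applies Cauchy's criterion. This is the method of \cite{ABRS,ABS}, and it is followed in \cite[Section~4]{AV}, in \cite{FSS} and in \cite[Theorem~1]{BMMN}. The second sums the lengths up to the first exit from the ball and obtains a contradiction; see \cite{AMA}, and \cite{CM} for flows. The third makes the K\L{} inequality uniform on the set of cluster points \cite{BST}; see \cite{LQZ} for a recent use in boosted DC algorithms. It needs bounded iterates and the K\L{} property at every cluster point, so it does not give the theorem of \cite{FSS}.

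Our purpose is to prove that theorem without confining the iterates. We show that, for suitable constants $r,K>0$, the sequence
\[
V_k=\min\{\|x^k-x^*\|,\,r\}+K\gamma\big(\phi(x^k)-\phi(x^*)\big)
\]
is eventually non-increasing. Inside the ball of radius $r$, this follows from the local estimate. Outside the ball no estimate is needed, because the first term is already at its maximum. Since $V_k$ tends to zero along a subsequence, the theorem follows. The proof only compares two consecutive iterates. It uses no induction, exit time, summation, Cauchy criterion or compactness argument.

The local estimate is not new, and neither is the closing step, which is the usual one for Fej\'er monotone sequences \cite[Chapter~5]{BC}. Bounding a step by the decrease of a potential is also the condition in Caristi's theorem \cite{Caristi}. Closest to $V_k$ are the untruncated sums that serve in \cite{ABS,AV,FSS,BMMN} to select the starting index of the induction. Our contribution is the truncation, which makes that induction unnecessary. We are not aware of an earlier use of it for this purpose.

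Section~\ref{sec:prelim} collects the elementary facts that we need, and Section~\ref{sec:alg} describes nmBDCA. In Section~\ref{sec:nondiff} we prove, for completeness, that cluster points are critical. Section~\ref{sec:kl}, which is independent of Section~\ref{sec:nondiff}, contains the new proof. We close by applying the same idea to other descent methods. No result of \cite{FSS} and no abstract convergence theorem is assumed.

\section{Preliminaries}\label{sec:prelim}

We write $B(x,r)$ for the open Euclidean ball and $\partial f$ for the subdifferential of a convex function $f$. The function $f$ is \emph{strongly convex with modulus} $\sigma>0$ if $f-\frac{\sigma}{2}\|\cdot\|^2$ is convex. The following two textbook statements are the only results used without proof.

\begin{proposition}[{\cite[Theorems 10.4, 23.4, 24.4, 24.7 and 25.1]{Rock}}]\label{pr:convex}
Let $f:\R^n\to\R$ be convex.
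\begin{enumerate}[label=(\roman*)]
\item The function $f$ is locally Lipschitz and $\partial f(x)\neq\emptyset$ for all $x$. If $f$ is differentiable at $x$, then $\partial f(x)=\{\nabla f(x)\}$.
\item If $x^k\to x$ and $v^k\in\partial f(x^k)$, then $(v^k)_{k\in\N}$ is bounded and all its cluster points lie in $\partial f(x)$.
\end{enumerate}
\end{proposition}

\begin{proposition}[{\cite[Theorems 5.24 and 5.25]{Beck}}]\label{pr:strong}
A strongly convex function $f:\R^n\to\R$ with modulus $\sigma>0$ has exactly one minimizer, and
\[
f(y)\ge f(x)+\langle v,y-x\rangle+\frac{\sigma}{2}\|y-x\|^2,\qquad \forall x,y\in\R^n,\quad \forall v\in\partial f(x).
\]
\end{proposition}

\begin{definition}[{\cite[Section 2.1]{Clarke}}]\label{def:clarke}
The \emph{Clarke subdifferential} $\partial_c f(x)$ of a locally Lipschitz function $f:\R^n\to\R$ is the set of vectors $v$ such that
\[
\langle v,e\rangle\le\limsup_{u\to x,\ t\downarrow0}\frac{f(u+te)-f(u)}{t},\qquad\forall e\in\R^n.
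\]
\end{definition}

We need one standard inclusion, which follows directly from the definition.

\begin{lemma}\label{le:clarke}
Let $\phi$ be as in \eqref{eq:problem}. If $g$ is differentiable at $x$ and $w\in\partial h(x)$, then $\nabla g(x)-w\in\partial_c\phi(x)$.
\end{lemma}

\begin{proof}
Since $h(x-te)-h(x)\ge-t\langle w,e\rangle$, we have $\phi(x)-\phi(x-te)\ge t\langle\nabla g(x)-w,e\rangle+o(t)$. Take $u=x-te$ in Definition~\ref{def:clarke}.
\end{proof}

\section{Non-monotone BDCA}\label{sec:alg}

The standing assumptions of \cite{FSS} are the following:
\begin{enumerate}[leftmargin=3.5em]
\item[\textbf{(H1)}] $g$ and $h$ are strongly convex with a common modulus $\sigma>0$;
\item[\textbf{(H2)}] $\phi^*:=\inf_{x\in\R^n}\phi(x)$ is finite.
\end{enumerate}
We assume (H1) throughout. Assumption (H2) is needed only in Section~\ref{sec:nondiff}.

\begin{definition}
We call $x\in\R^n$ a \emph{critical point} of $\phi$ if $\partial g(x)\cap\partial h(x)\neq\emptyset$.
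\end{definition}

\subsection{The algorithm}

\begin{algo}[nmBDCA \cite{FSS}]\label{alg}
The data are $x^0\in\R^n$, $\lambda_{-1}>0$, $\rho>0$ and $\zeta\in(0,1)$. For $k=0,1,2,\dots$:
\begin{enumerate}[label=\arabic*.]
\item Pick $w^k\in\partial h(x^k)$, let $y^k$ be the minimizer of $g-\langle w^k,\cdot\rangle$, and put $d^k:=y^k-x^k$.
\item If $d^k=0$, return $x^k$. Otherwise pick a tolerance $\nu_k\ge0$, and let $\lambda_k$ be the largest $\lambda\in\{\zeta^j\lambda_{k-1}:j=0,1,2,\dots\}$ such that
\begin{equation}\label{eq:search}
\phi(y^k+\lambda d^k)\le\phi(y^k)-\rho\lambda^2\|d^k\|^2+\nu_k.
\end{equation}
\item Put $x^{k+1}:=y^k+\lambda_kd^k$.
\end{enumerate}
\end{algo}

The point $y^k$ exists and is unique by Proposition~\ref{pr:strong}. Its minimality gives
\begin{equation}\label{eq:opt}
w^k\in\partial h(x^k)\cap\partial g(y^k).
\end{equation}
Also, $x^{k+1}-x^k=(1+\lambda_k)d^k$ and $0<\lambda_k\le\lambda_{-1}$, so
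\begin{equation}\label{eq:step}
\|x^{k+1}-x^k\|\le(1+\lambda_{-1})\|d^k\|.
\end{equation}
If the algorithm stops, it returns a critical point by \eqref{eq:opt}. As in \cite{FSS}, we therefore assume that $d^k\ne0$ for all $k$.

The next proposition records two known properties of the method \cite{AV,FSS}. The continuity argument in item (i) appears in \cite[Section~4]{FMSS} and, for a subgradient method, in \cite[Section~7]{FSS}.

\begin{proposition}\label{pr:basic}
Let $k\in\N$.
\begin{enumerate}[label=(\roman*)]
\item If $\nu_k>0$, or if $g$ is differentiable at $y^k$, then $\lambda_k$ is well defined.
\item Whenever $\lambda_k$ is defined,
\begin{equation}\label{eq:descent}
\sigma\|d^k\|^2\le\phi(x^k)-\phi(x^{k+1})+\nu_k.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:opt} and Proposition~\ref{pr:strong},
\begin{equation}\label{eq:two}
h(y^k)-h(x^k)\ge\langle w^k,d^k\rangle+\frac{\sigma}{2}\|d^k\|^2,\qquad
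g(x^k)-g(y^k)\ge-\langle w^k,d^k\rangle+\frac{\sigma}{2}\|d^k\|^2.
\end{equation}
For (i), it suffices to check \eqref{eq:search} for all small $\lambda>0$. If $\nu_k>0$, it holds by continuity. If $g$ is differentiable at $y^k$, then $\nabla g(y^k)=w^k$. Convexity gives $h(y^k+\lambda d^k)-h(y^k)\ge\lambda(h(y^k)-h(x^k))$, so \eqref{eq:two} yields $\phi(y^k+\lambda d^k)-\phi(y^k)\le-\frac{\sigma}{2}\lambda\|d^k\|^2+o(\lambda)$, which is enough.

For (ii), add the inequalities in \eqref{eq:two} to get $\phi(x^k)-\phi(y^k)\ge\sigma\|d^k\|^2$, and note that $\phi(x^{k+1})\le\phi(y^k)+\nu_k$ by \eqref{eq:search}.
\end{proof}

In what follows, $(x^k)_{k\in\N}$ is any infinite sequence produced by Algorithm~\ref{alg}.

\subsection{Strategies for the tolerances}

The following rules for $(\nu_k)_{k\in\N}$ are considered in \cite{FSS}:
\begin{enumerate}[leftmargin=3.5em]
\item[\textbf{(S1)}] for a fixed $\delta_{\min}\in[0,1)$ and all $k$, we have $\nu_{k+1}\le(1-\delta_{k+1})(\phi(x^k)-\phi(x^{k+1})+\nu_k)$ with $\delta_{k+1}\in[\delta_{\min},1]$;
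\item[\textbf{(S2)}] $\sum_{k=0}^\infty\nu_k<\infty$;
\item[\textbf{(S3)}] for every $\delta>0$, we have $\nu_k\le\delta\|d^k\|^2$ for all large $k$;
\item[\textbf{(S3$'$)}] for some $\bar\delta\in(0,\sigma)$, we have $\nu_k\le\bar\delta\|d^k\|^2$ for all large $k$.
\end{enumerate}
Clearly (S3) implies (S3$'$), for instance with $\bar\delta=\sigma/2$.

\section{Convergence analysis: criticality of cluster points}\label{sec:nondiff}

In this section neither component is assumed differentiable. The theorem below gathers \cite[Theorem~4.3, Corollaries~4.5--4.8 and Remark~4.9]{FSS}. Its proof condenses the arguments given there, and we claim no new idea in it.

\begin{theorem}\label{th:critical}
If $d^k\to0$, then all cluster points of $(x^k)_{k\in\N}$ are critical. Under {\rm(H2)}, we have $d^k\to0$ for each of the strategies {\rm(S2)}, {\rm(S3)} and {\rm(S3$'$)}, and also for {\rm(S1)} provided that $\delta_{\min}>0$ or $\nu_k\to0$.
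\end{theorem}

\begin{proof}
Suppose that $d^k\to0$ and that $x^k\to\bar x$ along a subsequence. Then $y^k\to\bar x$ along the same subsequence. By \eqref{eq:opt} and Proposition~\ref{pr:convex}(ii), the corresponding vectors $w^k$ have a cluster point, and it lies in $\partial g(\bar x)\cap\partial h(\bar x)$.

Now assume (H2). For $\theta\in[0,\sigma)$ and $N\ge1$, summing \eqref{eq:descent} gives
\begin{equation}\label{eq:sum}
(\sigma-\theta)\sum_{k=0}^{N-1}\|d^k\|^2\le\phi(x^0)-\phi^*+\sum_{k=0}^{N-1}\big(\nu_k-\theta\|d^k\|^2\big).
\end{equation}
Take $\theta=0$ under (S2), and $\theta=\bar\delta$ under (S3$'$). The right-hand side is then bounded above independently of $N$, so $d^k\to0$.

Under (S1), put $m_k:=\phi(x^k)+\nu_k\ge\phi^*$ and $t_k:=m_k-\phi(x^{k+1})\ge\sigma\|d^k\|^2$. Then
\[
m_k-m_{k+1}=t_k-\nu_{k+1}\ge\delta_{\min}t_k\ge0.
\]
Thus $(m_k)_{k\in\N}$ converges and $t_k-\nu_{k+1}\to0$. If $\delta_{\min}>0$ or $\nu_k\to0$, it follows that $t_k\to0$, and hence $d^k\to0$.
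\end{proof}

\begin{remark}
The left-hand side of \eqref{eq:sum} is at least $(\sigma-\theta)N\min_{k<N}\|d^k\|^2$. With the same two choices of $\theta$, this gives the iteration-complexity bounds of \cite[Theorems~4.10 and~4.11]{FSS}.
\end{remark}

\section{Convergence analysis: full convergence under the Kurdyka-\L{}ojasiewicz property}\label{sec:kl}

We now turn to the main theorem. We use the K\L{} property in the same form as \cite{FSS}; see also \cite{ABRS,ABS,AV}.

\begin{definition}\label{def:kl}
A locally Lipschitz function $f:\R^n\to\R$ has the \emph{K\L{} property} at $x^*$ if there are a neighborhood $U$ of $x^*$, a number $\eta\in(0,+\infty]$ and a continuous concave function $\gamma:[0,\eta)\to\R_+$ with the following properties: $\gamma(0)=0$, $\gamma$ has a continuous positive derivative on $(0,\eta)$, and
\begin{equation}\label{eq:kl}
\gamma'\big(f(x)-f(x^*)\big)\dist\big(0,\partial_cf(x)\big)\ge1
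\end{equation}
whenever $x\in U$ and $0<f(x)-f(x^*)<\eta$.
\end{definition}

Under (S3), the next statement is \cite[Theorem~5.13]{FSS}. The iterates are not assumed bounded, and $g$ need not be differentiable away from $x^*$.

\begin{theorem}\label{th:main}
Let $(\nu_k)_{k\in\N}$ satisfy {\rm(S3)}, or only {\rm(S3$'$)}, and let $x^*$ be a cluster point of $(x^k)_{k\in\N}$. If $g$ has a Lipschitz gradient on a neighborhood of $x^*$ and $\phi$ has the K\L{} property at $x^*$, then $x^k\to x^*$ and $x^*$ is a critical point of $\phi$.
\end{theorem}

\begin{proof}
Put $a_k:=\phi(x^k)-\phi(x^*)$ and $c:=\sigma-\bar\delta>0$. By \eqref{eq:descent} and (S3$'$), for all large $k$,
\begin{equation}\label{eq:decrease}
a_k-a_{k+1}\ge c\|d^k\|^2>0.
\end{equation}
As $\phi$ is continuous, a subsequence of $(a_k)_{k\in\N}$ tends to $0$. Hence $a_k$ eventually decreases strictly to $0$, and $d^k\to0$. Take $U,\eta,\gamma$ from Definition~\ref{def:kl}, and choose $r,L>0$ such that $B(x^*,2r)\subset U$ and $\nabla g$ is $L$-Lipschitz on this ball. From now on $k$ is so large that \eqref{eq:decrease} holds, $0<a_k<\eta$ and $\|d^k\|\le r$. We claim that
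\[
V_k:=\min\{\|x^k-x^*\|,\,r\}+K\gamma(a_k),\qquad\text{where } K:=\frac{L(1+\lambda_{-1})}{c},
\]
satisfies $V_{k+1}\le V_k$.

If $\|x^k-x^*\|\ge r$, the first term is at its maximum and the second decreases, so the claim holds.

If $\|x^k-x^*\|<r$, then $x^k,y^k\in B(x^*,2r)$. By \eqref{eq:opt} and Lemma~\ref{le:clarke}, the vector $\nabla g(x^k)-\nabla g(y^k)$ belongs to $\partial_c\phi(x^k)$, and its norm is at most $L\|d^k\|$. Using in turn the concavity of $\gamma$, then \eqref{eq:kl} with \eqref{eq:decrease}, and then \eqref{eq:step}, we obtain
\begin{equation}\label{eq:local}
K\gamma(a_k)-K\gamma(a_{k+1})\ge K\gamma'(a_k)(a_k-a_{k+1})\ge K\,\frac{c\|d^k\|^2}{L\|d^k\|}\ge\|x^{k+1}-x^k\|.
\end{equation}
By the triangle inequality, the first term of $V_k$ grows by at most $\|x^{k+1}-x^k\|$. So the claim holds in this case too.

Since $x^*$ is a cluster point and $\gamma(a_k)\to0$, a subsequence of $(V_k)$ tends to $0$. By monotonicity $V_k\to0$, and therefore $x^k\to x^*$. Finally, $y^k\to x^*$, so $w^k=\nabla g(y^k)$ for large $k$ and $w^k\to\nabla g(x^*)$. Passing to the limit in $h(z)\ge h(x^k)+\langle w^k,z-x^k\rangle$ for each $z\in\R^n$ gives $\nabla g(x^*)\in\partial h(x^*)$.
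\end{proof}

\begin{remark}
The proofs in \cite{AV,FSS} show along the way that the path has finite length. This information is not lost. Once $x^k\to x^*$ is known, \eqref{eq:local} holds for all large $k$, and summing it gives
\[
\|x^k-x^*\|\le\sum_{j=k}^\infty\|x^{j+1}-x^j\|\le K\gamma\big(\phi(x^k)-\phi(x^*)\big)
\]
for all large $k$. Under (S3), the choice $\bar\delta=\sigma/2$ gives $K=2L(1+\lambda_{-1})/\sigma$, which is the constant in \cite{FSS}.
\end{remark}

\section{Conclusions}

The full convergence of nmBDCA follows from the monotonicity of one scalar sequence. Truncating the distance to the cluster point makes this monotonicity automatic at the points where the K\L{} inequality is unavailable, so the iterates never have to be trapped.

The same idea applies when the subgradient is controlled by the previous step, as in the descent methods of \cite{ABS}. Let $f$ be locally Lipschitz, with the K\L{} property at a cluster point $x^*$ of an arbitrary sequence $(x^k)_{k\in\N}$. Write $a_k:=f(x^k)-f(x^*)$ and $s_k:=\|x^{k+1}-x^k\|$, and suppose that, for some $\alpha,\beta>0$,
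\[
a_k-a_{k+1}\ge\alpha s_k^2,\qquad\dist\big(0,\partial_cf(x^{k+1})\big)\le\beta s_k,\qquad\forall k\in\N.
\]
As before, $a_k\downarrow0$ and $s_k\to0$. If some $a_k$ vanishes, the sequence is eventually equal to $x^*$. Otherwise choose $r>0$ with $B(x^*,r)\subset U$ and, for large $k$, put $p_k:=(\beta/\alpha)\gamma(a_k)$ and $u_k:=\|x^k-x^*\|+s_{k-1}$. When $u_k<r$, concavity and \eqref{eq:kl} give the usual estimate $s_k^2\le s_{k-1}(p_k-p_{k+1})$. The arithmetic-geometric mean inequality then yields $2s_k\le s_{k-1}+p_k-p_{k+1}$, so that
\[
u_{k+1}\le\|x^k-x^*\|+2s_k\le u_k+p_k-p_{k+1}.
\]
When $u_k\ge r$, neither $\min\{u_k,r\}$ nor $p_k$ can increase. Thus $\min\{u_k,r\}+p_k$ is eventually non-increasing. It tends to zero along a subsequence, and again $x^k\to x^*$.

\end{document}
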